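# Sparsity constrained topology scheduling in diffusive networks: the optimal Gramian determinant over long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a diffusive network whose control nodes and edges are both switched on and off, and asks how large its controllability Gramian $W$ can be made. For $n$ identical nodes on an arbitrary connected graph, let $\delta_i$ be one plus the distance from node $i$ to the nearest candidate control node, and let $\alpha$ bound the total activation time of the inputs. We prove that every time-varying topology satisfies $\det W\le(\alpha/n)^n\prod_i\delta_i^{-2}$. If the horizon exceeds $\alpha$ by a polynomial amount, an explicit schedule that uses one input and one edge at a time attains this bound up to a factor $(1-\varepsilon)^n$. Under the same condition, the optimal worst-case control energy is $\sum_i\delta_i^2/\alpha$ up to a factor $O(\log n)$. In contrast, with one control node, edge weights at most one and a polynomial horizon, every fixed topology requires energy $\exp(\Omega(n/\log n))$. The upper bound and the schedules extend to unequal node capacities and to target nodes. They are applied to a mobility network with negligible travel times.

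**Index Terms:** controllability Gramian, networked systems, sparse control, time-varying topology, voter model

## I. Introduction

Sparsity is a basic design requirement in large networks, where only a few nodes can be driven at once and only for a limited time. The first restriction is an $\ell^0$ constraint and the second is an $L^0$ constraint. Ikeda, Sakurama and Kashima [1] imposed both on the schedule of control nodes. They showed that, under a nondegeneracy condition, maximizing the trace of the controllability Gramian reduces to a convex problem. The $L^0$ constraint alone is treated in [2], [3], other metrics in [4], and discrete-time systems in [5]; see [6] for a survey. The purpose of [1]–[5] is to reduce the control energy, and all of them fix the network topology. The design of a time-varying topology is left open in [1].

With a fixed topology there is an obstruction that no node schedule can remove. A schedule never gives a larger Gramian than keeping all candidate nodes active. For symmetric networks with few candidates, even that Gramian has rapidly decaying eigenvalues [7]–[9], so some states are extremely expensive to reach.

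There is evidence that a varying topology helps. Li et al. [10] found that given sequences of network snapshots can need far less energy than their static counterparts. Edge schedules have also been optimized for the speed of consensus [11], [12] and, numerically, for trajectory tracking [13]. These works do not determine the best Gramian that a designed topology can produce. The difficulty is that edge variables multiply the state, so relaxing them does not lead to the convex problem of [1].

This paper answers the question for diffusive networks, that is, networks with symmetric coupling and no leakage. The $L^0$ constraint is a total budget $\alpha$, as in [2], [3]. For identical nodes the results are as follows.

1. Every principal minor of the Gramian is bounded by an explicit product of graph distances. This holds for every graph, every horizon and all bounded nonnegative time-varying weights (Theorem 1).
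2. Each of these bounds is attained up to an arbitrarily small relative error once the horizon exceeds $\alpha$ by a polynomial amount. One active input and one active edge at a time suffice (Theorem 2).
3. Under the same condition, the optimal worst-case and average energies are determined up to logarithmic factors, and up to constants on grids, balanced trees and bounded-degree expanders (Theorem 3). A single control node thus steers any connected diffusive network with polynomial energy in polynomial time.
4. With one control node, weights at most one and a polynomial horizon, polynomial energy requires $\Omega(n/\log^2n)$ intervals of constant topology (Theorem 4). If many edges may be active together, $2n$ intervals suffice.

The main step is the upper bound. Its one-node case is essentially the theorem of Gollin et al. [14]: local averaging can bring at most $1/(d+1)$ of a unit mass to a node at distance $d$. This was first shown on the line by Häggström [15]. Entrywise bounds of this kind lose a factor of up to $k!$ in a $k\times k$ determinant. We avoid the loss by writing each minor as an expectation in a multicolor voter model [16] and showing that the colors obstruct one another. The potential used for a single color is adapted from [14]. Determinantal formulas for noncolliding particles go back to [17], and related negative correlation inequalities for coalescing walks appear in [18].

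The rest of the paper is arranged as follows. Section II fixes notation and Section III states the problem. Section IV proves the results above and gives examples. Section V treats rebalancing of mobility networks, and Section VI concludes.

## II. Mathematical Preliminaries

The standard unit vectors are denoted by $e_i$, the Euclidean norm by $\|\cdot\|$, and the maximum norm and its induced matrix norm by $\|\cdot\|_\infty$. The number of nonzero entries of a vector $a$ is $\|a\|_{\ell^0}$. For a vector function $v$ on $[0,T]$, let
$$\|v\|_{L^0}\triangleq\int_0^T\|v(t)\|_{\ell^0}\,dt,\qquad \|v\|_{L^1}\triangleq\sum_j\int_0^T|v_j(t)|\,dt .$$
The submatrix of $M$ with rows $\mathcal I$ and columns $S$ is $M_{\mathcal I,S}$, and $W_S\triangleq W_{S,S}$. The symbol $\succeq$ denotes the positive semidefinite order.

Let $G_1,\dots,G_l$ be matrices such that $e^{-tG_j}$ is row stochastic for all $t\ge0$. Taylor expansion and telescoping give the product formula
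$$\Big\|\big(e^{-tG_1/N}\cdots e^{-tG_l/N}\big)^N-e^{-t\sum_jG_j}\Big\|_\infty\le\frac{t^2}{N}\Big(\sum_j\|G_j\|_\infty\Big)^2. \tag{1}$$

## III. Problem Formulation

### A. System Description

Consider a connected simple undirected graph with nodes $1,\dots,n$ and edge set $\mathcal E$. Node $i$ stores an amount $x_i$ and has a capacity $\kappa_i\ge1$. An active edge carries a flow equal to the difference of the levels $x_i/\kappa_i$ at its ends. Put $K\triangleq\mathrm{diag}(\kappa_1,\dots,\kappa_n)$ and
$$L(w)\triangleq\sum_{e=\{i,j\}\in\mathcal E}w_e(e_i-e_j)(e_i-e_j)^\top .$$
Let $\mathcal C$ be a set of $m\ge1$ candidate control nodes. The system is
$$\dot x(t)=-L(w(t))K^{-1}x(t)+\sum_{c\in\mathcal C}v_c(t)u_c(t)e_c,\qquad 0\le t\le T, \tag{2}$$
where $u$ is the input, $v$ is the binary node schedule and $w$ is the edge schedule. With $\Phi$ denoting the transition matrix, the controllability Gramian is
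$$W\triangleq\sum_{c\in\mathcal C}\int_0^Tv_c(t)\,\Phi(T,t)e_ce_c^\top\Phi(T,t)^\top dt .$$

We work with the adjoint system in reversed time. For $p\in\mathbb R^n$, the function $z(s)\triangleq\Phi(T,T-s)^\top p$ satisfies
$$\frac{dz}{ds}=-K^{-1}L(w(T-s))\,z,\qquad z(0)=p, \tag{3}$$
and
$$p^\top Wp=\sum_{c\in\mathcal C}\int_0^Tv_c(T-s)\,z_c(s)^2\,ds. \tag{4}$$
The transition matrices of (3) are row stochastic. They are also contractions in the norm $\|z\|_K\triangleq(z^\top Kz)^{1/2}$.

### B. Main Problem

Let $S$ be a set of $k\ge1$ target nodes. Full controllability is the case $k=n$. The least energy $\int\|u\|^2dt$ that steers the target components from the origin to $\xi$ is $\xi^\top W_S^{-1}\xi$. Hence $\det W_S$ measures the volume reachable with unit energy.

**Problem 1.** Given $T>0$, $\alpha>0$ and positive integers $\beta,\gamma$, find measurable schedules that solve
$$\begin{aligned}
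\underset{v,\,w}{\text{maximize}}\quad&J(v,w)\triangleq(\det W_S)^{1/k}\\
\text{subject to}\quad&v(t)\in\{0,1\}^{\mathcal C},\quad w(t)\in\{0,1\}^{\mathcal E}\quad\forall t,\\
&\|v\|_{L^0}\le\alpha,\\
&\|v(t)\|_{\ell^0}\le\beta,\quad\|w(t)\|_{\ell^0}\le\gamma\quad\forall t.
\end{aligned}$$

Let $J^*$ be the supremum of $J$. Over the same feasible set, let $E^*_{\max}$ be the infimum of the worst-case energy $\lambda_{\max}(W_S^{-1})$. Let $E^*_{\rm tr}$ be the infimum of $\mathrm{Tr}\,W_S^{-1}$, which is $k$ times the average energy over unit targets. Both energies are infinite if $W_S$ is singular.

*Remark 1.* The trace used in [1] is no longer a useful cost when the topology is free. Since $\Phi(T,t)e_c$ is a probability vector, $\mathrm{Tr}\,W\le\|v\|_{L^0}$. Equality holds when all edges are off.

The results are expressed by the following distances. Let $D_i$ be the least total capacity of a path from $\mathcal C$ to $i$, counting both end nodes. Put
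$$\delta_i\triangleq D_i/\kappa_i,\qquad D\triangleq\max_iD_i .$$
Then $1\le\delta_i\le D$ and $\kappa_i\le D$, and $\delta_i=1$ exactly for $i\in\mathcal C$. Adjacent nodes satisfy
$$D_i\le D_j+\kappa_i. \tag{5}$$
For unit capacities, $\delta_i=D_i=1+\mathrm{dist}(i,\mathcal C)$.

## IV. Analysis

### A. A Bound for All Topologies

**Theorem 1 (upper bound).** Let $v$ be a binary schedule with $\|v\|_{L^0}\le\alpha$, and let $w$ be any bounded, measurable, nonnegative edge schedule. Then, for every $T$ and every set $S$ of $k$ nodes,
$$\det W_S\le\Big(\frac\alpha k\Big)^k\prod_{i\in S}\delta_i^{-2}.$$

We first treat a discrete version of (3). For $e=\{i,j\}$, let $G_e\triangleq K^{-1}(e_i-e_j)(e_i-e_j)^\top$. Activating this edge alone for a time $t$ applies the *averaging step*
$$e^{-tG_e}=I-\omega\,\frac{\kappa_je_i-\kappa_ie_j}{\kappa_i+\kappa_j}\,(e_i-e_j)^\top,\qquad\omega=1-e^{-t(1/\kappa_i+1/\kappa_j)}. \tag{6}$$

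An *experiment* consists of averaging steps $\bar F_1,\dots,\bar F_N$ and finitely many *readings*. Reading $a$ is taken at a node $c_a\in\mathcal C$ after step $s_a\in\{0,\dots,N\}$. It has a duration $\tau_a\ge0$, and $\sum_a\tau_a\le\alpha$. Let $M$ be the matrix whose $a$-th row is $e_{c_a}^\top\bar F_{s_a}\cdots\bar F_1$.

We attach a voter model to the experiment. Initially node $i$ has color $i$. Each step (6) is replaced, independently of the others, by one of three outcomes:

- node $i$ copies the color of node $j$, with probability $\omega\kappa_j/(\kappa_i+\kappa_j)$;
- node $j$ copies the color of node $i$, with probability $\omega\kappa_i/(\kappa_i+\kappa_j)$;
- nothing happens, with probability $1-\omega$.

A reading shows the current color of its node. For a set $\mathcal I$ of $k$ readings, let $\mathcal A_{\mathcal I}$ be the event that these readings show each color of $S$ exactly once. Let $\mathcal B$ be the event that each color of $S$ occupies a node of $\mathcal C$ at some time. Clearly $\mathcal A_{\mathcal I}\subset\mathcal B$.

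**Lemma 1.** We have $|\det M_{\mathcal I,S}|\le\mathbb P(\mathcal A_{\mathcal I})$.

*Proof.* The random step $s$ on the edge $\{i,j\}$ is represented by
$$F_s=I-\zeta_s(e_i-e_j)^\top,$$
where $\zeta_s$ equals $e_i$, $-e_j$ or $0$ in the three outcomes. By (6), $\mathbb EF_s=\bar F_s$. Define $\mathbf M$ in the same way as $M$, with $F_s$ in place of $\bar F_s$. The $a$-th row of $\mathbf M$ is the unit vector of the color shown by reading $a$. Hence $\det\mathbf M_{\mathcal I,S}$ is $\pm1$ on $\mathcal A_{\mathcal I}$ and zero elsewhere.

Now regard $\zeta_1,\dots,\zeta_N$ as free vectors, and fix all of them except $\zeta_s$. Then
$$\mathbf M=M_0-(M_1\zeta_s)\,b^\top,\qquad b^\top=(e_i-e_j)^\top F_{s-1}\cdots F_1 .$$
Here the $a$-th row of $M_1$ is $e_{c_a}^\top F_{s_a}\cdots F_{s+1}$ if $s_a\ge s$, and is zero otherwise. None of $M_0,M_1,b$ depends on $\zeta_s$.

This is a rank-one perturbation with a fixed row vector, so every minor of $\mathbf M$ is affine in $\zeta_s$. By independence, we may replace the vectors $\zeta_s$ by their means one at a time. This gives
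$$\det M_{\mathcal I,S}=\mathbb E\det\mathbf M_{\mathcal I,S},$$
and the claim follows. ∎

**Lemma 2.** We have $\mathbb P(\mathcal B)\le\prod_{i\in S}\delta_i^{-1}$.

*Proof.* For a set $U$ of nodes, define
$$\rho(U)\triangleq1-\prod_{i\in U}\Big(1-\frac1{\delta_i}\Big).$$
This function is increasing in $U$, takes values in $[0,1]$, and equals one when $U$ meets $\mathcal C$. For a color $\chi$, put $R_\chi=1$ if the color has already occupied a node of $\mathcal C$. Otherwise put $R_\chi=\rho(U_\chi)$, where $U_\chi$ is the set of nodes that currently have this color. Initially $R_\chi=1/\delta_\chi$.

We show that $\prod_{\chi\in S}R_\chi$ is a supermartingale. Condition on the past and consider a step on $\{i,j\}$. If the two nodes have the same color, nothing changes. Otherwise let $\chi$ be the color of $i$ and $\chi'$ the color of $j$. Only $R_\chi$ and $R_{\chi'}$ can change. Denote their increments by $\Delta$ and $\Delta'$.

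If $\chi$ has already met $\mathcal C$, then $\Delta=0$. If not, then $i\notin\mathcal C$. Writing $P=1-\rho(U_\chi)$, we have
$$\Delta=\frac{P\kappa_j}{D_j}\ \text{ when }j\text{ copies }i,\qquad\Delta=-\frac{P\kappa_i}{D_i-\kappa_i}\ \text{ when }i\text{ copies }j.$$
Therefore, by (5),
$$\mathbb E\Delta=\frac{\omega P\kappa_i\kappa_j}{\kappa_i+\kappa_j}\Big(\frac1{D_j}-\frac1{D_i-\kappa_i}\Big)\le0 .$$
In the same way $\mathbb E\Delta'\le0$. Moreover, one color gains a node exactly when the other loses it, so $\Delta\Delta'\le0$ in every outcome. It follows that
$$\mathbb E\big[(R_\chi+\Delta)(R_{\chi'}+\Delta')\big]\le R_\chi R_{\chi'} .$$
These inequalities give the supermartingale property whether two, one or neither of the colors belongs to $S$.

At the end of the experiment the product is nonnegative, and it equals one on $\mathcal B$. Its initial value is $\prod_{i\in S}\delta_i^{-1}$, which proves the lemma. ∎

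*Proof of Theorem 1.* Consider first an experiment, and put $\tau_{\mathcal I}\triangleq\prod_{a\in\mathcal I}\tau_a$. Lemmas 1 and 2 give
$$|\det M_{\mathcal I,S}|\le\prod_{i\in S}\delta_i^{-1}. \tag{7}$$

Let $\Theta_i$ be the total duration of the readings that show color $i$. Then
$$\sum_{|\mathcal I|=k}\tau_{\mathcal I}\,\mathbf 1_{\mathcal A_{\mathcal I}}=\prod_{i\in S}\Theta_i .$$
This product vanishes outside $\mathcal B$. It is at most $(\alpha/k)^k$, because $\sum_i\Theta_i\le\alpha$. Taking expectations and using both lemmas again, we obtain
$$\sum_{|\mathcal I|=k}\tau_{\mathcal I}\,|\det M_{\mathcal I,S}|\le\Big(\frac\alpha k\Big)^k\prod_{i\in S}\delta_i^{-1}. \tag{8}$$
The Cauchy–Binet formula, (7) and (8) now yield
$$\det\big(M^\top\mathrm{diag}(\tau)M\big)_S=\sum_{|\mathcal I|=k}\tau_{\mathcal I}(\det M_{\mathcal I,S})^2\le\Big(\frac\alpha k\Big)^k\prod_{i\in S}\delta_i^{-2}. \tag{9}$$

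It remains to approximate $(v,w)$ by experiments. Divide the $s$-interval $[0,T]$ into cells of length $h$. In each cell, apply $e^{-tG_e}$ for every edge $e$ in a fixed order, where $t$ is the integral of $w_e(T-s)$ over the cell. Then read each $c\in\mathcal C$, with duration equal to the integral of $v_c(T-s)$ over the cell.

Since $w$ is bounded, the product of these steps and the transition matrix of (3) over the cell both equal $I-\int K^{-1}L\,ds+O(h^2)$. All these matrices are stochastic, so the accumulated error is $O(h)$. Also, $z$ is Lipschitz in $s$. Thus, for $r=1,2$ and uniformly in $\|p\|\le1$,
$$\sum_a\tau_a|(Mp)_a|^r\longrightarrow\sum_{c\in\mathcal C}\int_0^Tv_c(T-s)|z_c(s)|^r\,ds\qquad(h\to0). \tag{10}$$
By (4), the case $r=2$ says that $M^\top\mathrm{diag}(\tau)M\to W$. Passing to the limit in (9) completes the proof. ∎

### B. Near-Optimal Schedules

For each $i\notin\mathcal C$, choose as its parent a neighbor $j$ with $D_i=D_j+\kappa_i$. This defines a forest whose roots are the nodes of $\mathcal C$. The path $P_i$ from the root to $i$ has total capacity $D_i$. Renumber the nodes in depth-first preorder, taking one tree after another.

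We first describe an ideal schedule in the reversed time $s$. For $i=1,\dots,n$, perform the following two operations.

1. *Mix:* replace $z$ on $P_i$ by its capacity-weighted mean $y_i$.
2. *Hold:* if $i\in S$, turn all edges off and activate the root of $P_i$ for a time $\tau_i$.

Node $i$ lies on none of the earlier paths, so it still has the value $p_i$ when its turn comes. If $i$ is not a root, then $P_i\setminus\{i\}\subset P_{i-1}$, so all other nodes of $P_i$ have the value $y_{i-1}$. With $y_0=0$, this gives
$$y_i=\frac{p_i}{\delta_i}+\Big(1-\frac1{\delta_i}\Big)y_{i-1}.$$
The formula also holds for roots, where $\delta_i=1$.

Suppose that $p$ is supported on $S$. Let $i^-$ and $i^+$ be the predecessor and the successor of $i$ in $S$; terms with a missing index are zero. Iterating the recursion from $i^-$ to $i$, we find
$$p_i=\delta_i\,(y_i-g_i\,y_{i^-}),\qquad i\in S, \tag{11}$$
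with constants $g_i\in[0,1]$. In matrix form $p_S=Hy_S$, where $H$ is lower bidiagonal with diagonal $(\delta_i)_{i\in S}$.

The next lemma carries out the mixing in finite time. For $\varepsilon\in(0,1)$, define
$$\Lambda\triangleq4\log\frac{2nD}{\varepsilon},\qquad T_0\triangleq\Lambda\sum_{i=1}^nD_i^2\Big\lceil\frac{D_i}\gamma\Big\rceil . \tag{12}$$
For unit capacities and any $\gamma\ge1$, we have $T_0=O(nD^3\log(n/\varepsilon))$ and $D\le n$.

**Lemma 3.** Let $T\ge\alpha+T_0$. Suppose that $\sum_{i\in S}\tau_i\le\alpha$ and $\tau_i\ge\alpha/(2nD^2)$ for all $i\in S$. Then there is a feasible schedule with $\|v(t)\|_{\ell^0}\le1$ such that, for $r=1,2$ and every $p$ supported on $S$,
$$\sum_{c\in\mathcal C}\int_0^Tv_c(T-s)|z_c(s)|^r\,ds\ \ge\ (1-\varepsilon)\sum_{i\in S}\tau_i|y_i|^r. \tag{13}$$
In particular,
$$W_S\succeq(1-\varepsilon)\,H^{-\top}\mathrm{diag}(\tau)H^{-1}. \tag{14}$$
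The number of switches is polynomial in $n$, $D$ and $1/\varepsilon$. If $\gamma\ge D$, then $w$ is piecewise constant with at most $2n$ intervals.

*Proof.* Put $\eta\triangleq\varepsilon/(8n^2D^3)$. The path $P_i$ has $l_i\le D_i$ edges. If $f$ has zero weighted mean on $P_i$, then
$$\sum_{j\in P_i}\kappa_jf_j^2\le D_i\Big(\sum_{\{j,j'\}}|f_j-f_{j'}|\Big)^2\le D_i^2\sum_{\{j,j'\}}(f_j-f_{j'})^2,$$
where the last two sums run over the edges of $P_i$. Thus (3) on this path has spectral gap at least $D_i^{-2}$.

Activate the edges of $P_i$ for the time $t_i=\Lambda D_i^2$. Comparing $\|\cdot\|_K$ with $\|\cdot\|_\infty$ on $P_i$, we see that the resulting matrix differs from the ideal mixing by at most $e^{-\Lambda}\sqrt D\le\eta/2$ in the norm $\|\cdot\|_\infty$.

If $l_i>\gamma$, split the edges into $\lceil l_i/\gamma\rceil$ groups of size at most $\gamma$. Cycle through the groups $N$ times, giving each group a total time $t_i$. Since $\|G_e\|_\infty\le2$, formula (1) bounds the additional error by $4l_i^2t_i^2/N$. This is at most $\eta/2$ for a polynomially large $N$.

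The mixing takes a total time of at most $T_0$, during which $v=0$. The holds take at most $\alpha$, and everything is off for the remaining time. The schedule is therefore feasible, and the claims about switching follow from its description.

Let $\tilde y_i$ be the value at the root during hold $i$. All mixing matrices are stochastic, and (11) gives $\|p\|_\infty\le2D\|y_S\|_\infty$. With $\tau_{\min}=\min_{i\in S}\tau_i$, we obtain
$$|\tilde y_i-y_i|\le n\eta\|p\|_\infty\le\frac{\varepsilon}{4nD^2}\|y_S\|_\infty\le\frac\varepsilon2\,\frac{\tau_{\min}}{\alpha}\,\|y_S\|_\infty .$$
Since $\tau_{\min}\le\alpha$, it follows for $r=1,2$ that
$$\Big(\sum_{i\in S}\tau_i|\tilde y_i-y_i|^r\Big)^{1/r}\le\frac\varepsilon2\,\tau_{\min}^{1/r}\|y_S\|_\infty\le\frac\varepsilon2\Big(\sum_{i\in S}\tau_i|y_i|^r\Big)^{1/r}.$$
The left side of (13) equals $\sum_{i\in S}\tau_i|\tilde y_i|^r$. Minkowski's inequality and $(1-\varepsilon/2)^r\ge1-\varepsilon$ prove (13). Finally, (14) follows from (4) and (11). ∎

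We can now state the main result.

**Theorem 2 (optimal determinant).** For every connected graph, all $\beta,\gamma\ge1$ and all $T\ge\alpha+T_0$,
$$(1-\varepsilon)\,\bar J\le J^*\le\bar J,\qquad\bar J\triangleq\frac\alpha k\prod_{i\in S}\delta_i^{-2/k}.$$
The lower bound is achieved by the schedule of Lemma 3 with $\tau_i=\alpha/k$.

*Proof.* The upper bound is Theorem 1. The lower bound follows from (14) and $\det H=\prod_{i\in S}\delta_i$. ∎

Thus, over a long horizon, the $\ell^0$ constraints have almost no cost. Arbitrarily strong time-varying weights on all edges improve on a binary schedule with one active edge by at most the factor $1/(1-\varepsilon)$. The choice of $\mathcal C$ that maximizes $\bar J$ is a facility location problem, namely minimizing $\sum_{i\in S}\log\delta_i$.

*Remark 2.* The schedule activates a root $c$ for the time $\alpha k_c/k$, where $k_c$ is the number of targets in its tree. It therefore remains optimal up to the factor $1-\varepsilon$ under the node-wise budgets $\|v_c\|_{L^0}\le\alpha_c$ of [1] whenever $\alpha_c\ge\alpha k_c/k$. We do not determine the optimum for other node-wise budgets.

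We turn to the energies. Let $\delta_{[1]}\ge\dots\ge\delta_{[k]}$ be the numbers $\delta_i$, $i\in S$, in decreasing order. For $r=1,2$, put
$$\Sigma_r\triangleq\sum_{i\in S}\delta_i^r,\qquad Q_r\triangleq\max_{1\le j\le k}\,j\,\delta_{[j]}^r .$$

**Theorem 3 (control energy).** If $T\ge\alpha+T_0$, then
$$\frac{Q_2}\alpha\le E^*_{\max}\le\frac{4\Sigma_2}{(1-\varepsilon)\alpha},\qquad\frac{Q_1^2}\alpha\le E^*_{\rm tr}\le\frac{4\Sigma_1^2}{(1-\varepsilon)\alpha}.$$
The lower bounds hold for every $T$. Moreover, $Q_r\le\Sigma_r\le(1+r\log\delta_{[1]})\,Q_r$.

*Proof.* Take a feasible schedule with $W_S$ invertible, and let $S'$ consist of $j$ targets with the largest $\delta_i$. Theorem 1 gives $(\det W_{S'})^{1/j}\le\alpha/(j\delta_{[j]}^2)$. Since $(W_S^{-1})_{S'}\succeq(W_{S'})^{-1}$, the arithmetic–geometric mean inequality yields
$$\lambda_{\max}(W_S^{-1})\ge\frac{j\,\delta_{[j]}^2}\alpha,\qquad\mathrm{Tr}\,W_S^{-1}\ge\frac{j^2\delta_{[j]}^2}\alpha .$$
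Maximizing over $j$ proves the lower bounds.

For the upper bounds, use Lemma 3 with
$$\tau_i=\frac{\alpha\,(\delta_i^r+\delta_{i^+}^r)}{2\Sigma_r}, \tag{15}$$
which satisfies its hypotheses for $r=1,2$. For $r=2$, equation (11) gives
$$\|p\|^2\le2\sum_{i\in S}(\delta_i^2+\delta_{i^+}^2)\,y_i^2=\frac{4\Sigma_2}\alpha\sum_{i\in S}\tau_iy_i^2 .$$
Together with (13), this bounds $E^*_{\max}$. For $r=1$, inequality (14) gives
$$(1-\varepsilon)\,\mathrm{Tr}\,W_S^{-1}\le\mathrm{Tr}\big(H\,\mathrm{diag}(\tau)^{-1}H^\top\big)\le\sum_{i\in S}\frac{(\delta_i+\delta_{i^+})^2}{\tau_i}\le\frac{4\Sigma_1^2}\alpha .$$

Finally, $Q_r\le\Sigma_r$ is immediate. We also have $k\le Q_r$ and $\delta_{[j]}^r\le\min\{\delta_{[1]}^r,Q_r/j\}$. Hence
$$\Sigma_r\le\int_0^{Q_r}\min\{\delta_{[1]}^r,\,Q_r/s\}\,ds=(1+r\log\delta_{[1]})\,Q_r .\qquad∎$$

### C. Necessary Use of the Edges

The construction changes the topology many times and spends a long time mixing. Neither feature can be removed. Part (a) below is a piecewise version of the eigenvalue decay known for fixed networks [7]–[9]. Part (b) uses the exponential weighting method of Davies [19].

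**Theorem 4.** Let $v$ be binary with $\|v\|_{L^0}\le\alpha$.

(a) Suppose that $w$ takes values in $[0,1]^{\mathcal E}$ and is piecewise constant with $N$ intervals. Put
$$\nu\triangleq1+\lceil\log_2\max\{1,nT\}\rceil,\qquad q\triangleq\Big\lfloor\frac{k}{2mN\nu}\Big\rfloor .$$
Then $\lambda_{\min}(W_S)\le\alpha D\,4^{-q}$ and $J(v,w)\le\alpha D\,2^{-q}$.

(b) Suppose that all capacities are one, and put $d_S\triangleq\sum_{i\in S}\mathrm{dist}(i,\mathcal C)$. If $w\ge0$ is bounded and $\|w\|_{L^1}\le\sigma$ with $\sigma\ge d_S>0$, then
$$J(v,w)\le\frac\alpha k\exp\Big(-\frac{d_S^2}{3k\sigma}\Big).$$

*Proof.* (a) We have $|z_c(s)|\le\|p\|_K\le\sqrt D\,\|p\|$. By (4), all eigenvalues of $W_S$ are at most $\alpha D$, which settles the case $q=0$.

Let $q\ge1$. On an interval of constant $w$, the matrix $K^{-1}L$ is self-adjoint for $\|\cdot\|_K$ and has spectrum in $[0,n]$. Measure $s$ from the beginning of this interval, and cover it by $[0,1/n]$ and at most $\nu-1$ intervals of the form $[a,2a]$.

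On each of these pieces, expand $e^{-\lambda s}$ about the midpoint to degree $q-1$. For $\lambda\in[0,n]$ the remainder is at most $2^{-q}$. Indeed, it is at most $2^{-q}/q!$ on the first piece, and at most $2^{-q}(\lambda a)^qe^{-\lambda a}/q!$ on $[a,2a]$.

By the spectral theorem, on each piece $z_c$ is within $2^{-q}\sqrt D\|p\|$ of a polynomial whose $q$ coefficients are linear in $p$. There are at most $qmN\nu\le k/2$ coefficients in total. They all vanish on a subspace of $\mathbb R^S$ of dimension at least $k/2$. On this subspace, (4) gives $p^\top Wp\le\alpha D4^{-q}\|p\|^2$. Hence at least $k/2$ eigenvalues of $W_S$ are at most $\alpha D4^{-q}$, and both claims follow.

(b) Consider one of the approximating experiments in the proof of Theorem 1. Its steps $e^{-tG_e}$ are symmetric, and their times $t$ sum to at most $\sigma$. Put $\mu=d_S/\sigma\le1$ and $Y=\mathrm{diag}(e^{\mu\,\mathrm{dist}(i,\mathcal C)})$.

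The symmetric part of $-YG_eY^{-1}$ has at most one positive eigenvalue, and this is at most $\cosh\mu-1$. Thus $Ye^{-tG_e}Y^{-1}$ multiplies the volume of a parallelepiped of any dimension by at most $e^{t(\cosh\mu-1)}$.

The vectors $Y\bar F_1\cdots\bar F_{s_a}e_{c_a}$, $a\in\mathcal I$, are produced by applying these conjugated steps in reverse order and adjoining the unit vector $e_{c_a}=Ye_{c_a}$ at stage $s_a$. Adjoining a unit vector does not increase the volume. Since the final volume bounds every $k\times k$ minor,
$$|\det M_{\mathcal I,S}|\le\exp\big(-\mu d_S+\sigma(\cosh\mu-1)\big)\le\exp\Big(-\frac{d_S^2}{3\sigma}\Big),$$
where we used $\cosh\mu-1\le\frac23\mu^2$. Use this bound in place of (7) in (9), and let $h\to0$. ∎

Take unit capacities, $m=1$, $k=n$ and a horizon polynomial in $n$. We may assume $\alpha\le T$. By part (a), every fixed topology with weights in $[0,1]$ has worst-case energy $\exp(\Omega(n/\log n))$, whatever the node schedule. Polynomial energy requires $N=\Omega(n/\log^2n)$. For $\gamma\ge D$, Lemma 3 achieves it with $N\le2n$.

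### D. Example

Consider a path with unit capacities, $\mathcal C=\{1\}$ at one end, and $k=n$. Here $\delta_i=i$, so
$$\bar J=\frac\alpha n\,(n!)^{-2/n}\sim\frac{e^2\alpha}{n^3}.$$
In forward time, the ideal schedule reaches a target $\xi$ as follows. For $i=n,n-1,\dots,1$, it injects the amount $i(\xi_i-\xi_{i+1})$ at node 1, where $\xi_{n+1}=0$. It then equalizes the first $i$ nodes and leaves node $i$ disconnected from then on.

For $\gamma=1$ and fixed $\varepsilon$, the mixing time is $T_0=O(n^4\log n)$. By Theorem 4(b), a total edge activation time $\Omega(n^3/\log n)$ is necessary even to come within a polynomial factor of $\bar J$.

The two sides of Theorem 3 agree up to constants whenever a fixed fraction of the targets has $\delta_i$ comparable to $\delta_{[1]}$. For unit capacities, one control node at any position, $k=n$, fixed $\varepsilon$ and $T\ge\alpha+T_0$, this gives the following orders.

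| Graph | $\alpha E^*_{\max}$ |
|---|---|
| path or cycle | $\Theta(n^3)$ |
| cubic grid of fixed dimension $d$ | $\Theta(n^{1+2/d})$ |
| complete binary tree, bounded-degree expander | $\Theta(n\log^2n)$ |
| star or complete graph | $\Theta(n)$ |

## V. Application to Rebalancing of Mobility Networks

### A. Problem Formulation

In the pricing model of [1], the price-induced flow from station $j$ to station $i$ is $-\theta_{ij}(\lambda_{ij}x_i-\lambda_{ji}x_j)$. Here $x_i$ is the stock of vehicles, $\theta_{ij}>0$ is a price elasticity, and $\lambda_{ij}(t)\ge0$ is a price adjustment coefficient. If travel times are neglected, then
$$\dot x_i=-\sum_j(\theta_{ij}+\theta_{ji})(\lambda_{ij}x_i-\lambda_{ji}x_j).$$
The choice $\lambda_{ij}(t)=w_{\{i,j\}}(t)/((\theta_{ij}+\theta_{ji})\kappa_i)$ gives the drift in (2). An edge schedule is therefore a schedule of the routes on which price incentives are offered.

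Suppose that the staff works only at the stations in $\mathcal C$ and exchanges vehicles with an external depot at a rate $|u_c|\le1$. Then $\alpha$ bounds the total working time. As in the linear model of [1], we impose no sign constraints on the stocks or the price-induced flows.

Take $k=n$. For given schedules, let $\mathcal R$ be the set of corrections $x(T)-\Phi(T,0)x(0)$ that the staff can produce.

### B. Analysis

**Theorem 5.** The following statements hold for the feasible schedules of Problem 1.

(a) Every schedule satisfies
$$(\mathrm{vol}\,\mathcal R)^{1/n}\le\frac{2\alpha}n\prod_i\delta_i^{-1/n}.$$
If $T\ge\alpha+T_0$, some schedule attains at least $1-\varepsilon$ times this bound.

(b) If $\mathcal R\supset[-1,1]^n$, then $\alpha\ge Q_1$. Conversely, if $\alpha\ge2\Sigma_1/(1-\varepsilon)$ and $T\ge\alpha+T_0$, some schedule has $\mathcal R\supset[-1,1]^n$.

*Proof.* The set $\mathcal R$ is convex and compact, and its support function is the right side of (10) with $r=1$. Hence $\mathcal R$ is a Hausdorff limit of the zonotopes $\sum_a\tau_a[-M_a^\top,M_a^\top]$, where $M_a$ is the $a$-th row of $M$.

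The projection of such a zonotope onto a set $S'$ of $j$ coordinates has volume $2^j\sum_{|\mathcal I|=j}\tau_{\mathcal I}|\det M_{\mathcal I,S'}|$. By (8) and continuity of the volume, the projection of $\mathcal R$ has volume at most
$$\Big(\frac{2\alpha}j\Big)^j\prod_{i\in S'}\delta_i^{-1}.$$
The case $j=n$ is the upper bound in (a). If $\mathcal R$ contains the cube, taking the $j$ largest $\delta_i$ gives $\alpha\ge j\delta_{[j]}$ for every $j$. Thus $\alpha\ge Q_1$.

For the converse statements, (13) with $r=1$ compares support functions and shows that
$$\mathcal R\supset(1-\varepsilon)\,H^{-\top}\mathrm{diag}(\tau)\,[-1,1]^n .$$
The choice $\tau_i=\alpha/n$ completes (a). For (b), choose (15) with $r=1$. By (11),
$$\sum_i|p_i|\le\sum_i(\delta_i+\delta_{i^+})|y_i|=\frac{2\Sigma_1}\alpha\sum_i\tau_i|y_i| .$$
By (13), the support function of $\mathcal R$ is then at least $\sum_i|p_i|$, which is the support function of the cube. ∎

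In this model, given a long enough horizon, one team at one station can make any correction of at most one unit per station, with incentives offered on one route at a time. For schedules fixed before the correction is known, the required working time is $\sum_i\delta_i$ up to a logarithmic factor.

## VI. Conclusion

This paper has studied the joint scheduling of control nodes and edges in diffusive networks. When the horizon exceeds the input budget by the polynomial time $T_0$, the optimal Gramian determinant is given, up to a prescribed relative error, by a product of graph distances. A schedule with one active input and one active edge achieves this value. The same construction reduces the worst-case energy of a single control node from nearly exponential to polynomial.

Three questions remain open. The bounds for the worst-case and average energies differ by logarithmic factors on general graphs. The least possible $T_0$ is not determined. General node-wise budgets and nonzero travel times are not covered.
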